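\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\SB}{\textsc{Shift Bribery}}
\newcommand{\SuC}{\textsc{Suffix Cover}}
\newcommand{\Clique}{\textsc{Clique}}
\newcommand{\SetC}{\textsc{Set Cover}}
\newcommand{\wone}{\mathsf{W[1]}}
\newcommand{\wtwo}{\mathsf{W[2]}}
\newcommand{\seq}[1]{\langle #1\rangle}
\newcommand{\rev}[1]{\overleftarrow{#1}}
\newcommand{\decprob}[3]{\begin{center}\begin{minipage}{0.9\linewidth}
#1\\ \textbf{Input:} #2\\ \textbf{Question:} #3\end{minipage}\end{center}}

\title{A Short Proof that Copeland Shift Bribery with Unit Prices is W[1]-Hard for the Number of Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\SB{} asks whether a candidate~$p$ can be made a winner of an election by paying voters, within a budget, to rank~$p$ higher. Bredereck, Chen, Faliszewski, Nichterlein, and Niedermeier proved that for the Copeland$^\alpha$ rule, with any rational $\alpha\in[0,1]$ and with unit prices, this problem is $\wone$-hard parameterized by the number of voters. We give a short, self-contained proof, starting from \Clique. Our election has a rival who loses to~$p$ and to nobody else. Making~$p$ win then becomes a pure covering problem, and no other scores need to be estimated. Variants of the construction also reprove the other hardness results in their classification.
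\end{abstract}

\section{Introduction}

When several rankings are merged into one decision, a contestant may ask how much improvement in the individual rankings would be enough to win. Often there are many contestants but few rankings, as when a small jury compares applicants or a few test institutes compare products. Elkind et al.~\cite{EFS} formalized the question as follows (Section~\ref{sec:sb} has the details).

\decprob{\SB}{An election, a candidate~$p$, prices for moving~$p$ up in each vote, and a budget.}{Do some moves of total price within the budget make~$p$ a winner?}

With $n$ voters and $m$ candidates there are at most $m^n$ ways to move~$p$. We are concerned with the theorem that, for the Copeland rule, $n$ cannot be removed from the exponent unless $\mathsf{FPT}=\wone$, even if every step costs the same.

\paragraph{Related Work.}
This theorem is due to Bredereck, Chen, Faliszewski, Nichterlein, and Niedermeier~\cite[Theorem~7]{BCFNN}. It is the hardness result that they single out among the key contributions of their classification of \SB, and theirs is the only proof of it that we know. They reduce from \textsc{Multicolored Clique} on regular graphs and select each vertex with two oppositely ordered votes. In their election, $p$ has to collect a prescribed number of points from two kinds of candidates. To keep~$p$ from trading one kind for the other, they use candidate sets of several orders of magnitude and a careful estimate of the budget.

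Bredereck, Faliszewski, Niedermeier, and Talmon~\cite[Theorem~2]{BFNT} later proved the analogous theorem for Borda, using a leaner selection gadget. Hardness for the number of voters is also known for the Dodgson score, by work of Fellows et al.~\cite{FJLRS}, and for destructive shift bribery under Copeland, by work of Kaczmarczyk and Faliszewski~\cite{KF}. Faliszewski et al.~\cite{FMS} proved inapproximability results for Copeland \SB. We use none of these results.

\paragraph{Our Contributions.}
A difficulty in the Copeland case is that a few votes leave little control over the contests among $p$'s opponents, although these contests determine the scores that~$p$ must match. We make them irrelevant. Three voters create a candidate~$d$ who defeats everybody except~$p$, and a candidate~$z$ whom~$p$ cannot afford to defeat. Now everybody loses at least once, and~$d$ loses exactly once. Hence~$p$ wins if and only if it defeats everybody except~$z$. There are no scores to estimate and no points to trade, and what remains is to cover a set by suffixes of given lists. Table~\ref{tab} compares the resulting proof with the original one.

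\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
 & proof in~\cite{BCFNN} & this proof\\
\midrule
source problem & regular \textsc{Multicolored Clique} & \Clique\\
scores & bounds for five candidate types & $d$ loses exactly once\\
margins to overturn & $1$ and $7$ & $1$\\
budget argument & estimates with error terms & pigeonhole principle\\
candidates & $\Theta(N^5)$ & $O(k^2N^2)$\\
voters & $2k+3$ & $4k+3$\\
\bottomrule
\end{tabular}
\caption{The two reductions, for a graph with $N$ vertices and clique size~$k$.}
\label{tab}
\end{table}

Several ingredients are borrowed. Our covering gadget (Lemma~\ref{lem:lists}) is the one designed for Borda in~\cite{BFNT}, detached from elections and started from \Clique; we prove its correctness in full. Canceling a vote by its reverse, blocking~$p$ with filler candidates, and using a rival whose score cannot be lowered are standard devices, all present in~\cite{BCFNN}. The simplification comes from giving that rival a single defeat (Lemma~\ref{lem:copeland}), which lets the lean gadget work for Copeland.

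As by-products we obtain short proofs of the other hardness entries in~\cite[Table~1]{BCFNN}. These results are known, and the main proof does not depend on them. We do not revisit the algorithms of~\cite{BCFNN}.

\paragraph{Article Outline.}
Sections~\ref{sec:prelim} and~\ref{sec:sb} fix the notation. Section~\ref{sec:copeland} contains the entire proof of the main theorem. Sections~\ref{sec:bm} and~\ref{sec:cost} give the by-products, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $[k]$ for $\{1,\dots,k\}$.

\subsection{Elections and Voting Rules}
An election $E=(C,V)$ has a set~$C$ of candidates and a set~$V$ of voters, each with a linear order on~$C$, called a \emph{vote}. Let $N_E(a,b)$ count the voters who rank~$a$ ahead of~$b$. Candidate~$a$ \emph{defeats}~$b$, and $b$ \emph{loses to}~$a$, if $N_E(a,b)>N_E(b,a)$; the difference is the \emph{margin}.

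For a rational $\alpha\in[0,1]$, the \emph{Copeland$^\alpha$} score of~$a$ is the number of candidates that~$a$ defeats plus $\alpha$ times the number with whom it ties. The \emph{Borda} score of~$a$ is $\sum_{b\ne a}N_E(a,b)$, and its \emph{Maximin} score is $\min_{b\ne a}N_E(a,b)$. As in~\cite{BCFNN}, all candidates of highest score are winners.

Each of our Copeland elections has an odd number of voters. So no contest is tied, and the winners are the candidates who lose the fewest contests. We therefore drop~$\alpha$; every statement about Copeland holds for all its values.

\subsection{Conventions for Describing Preference Orders}
A \emph{list} is a sequence without repeated entries. For a list~$L$, we write $|L|$ for its length and $\rev{L}$ for its reverse. For a set~$A$, we write $\seq{A}$ for a fixed list of its members. Dots at the end of a vote stand for all unmentioned candidates, in any order. A vote and its reverse together add exactly one to every value $N_E(a,b)$, so they have no effect on margins.

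\subsection{Parameterized Complexity}
Our reductions run in polynomial time and bound the new parameter by a function of the old one. We rely on just two textbook facts~\cite{DF}. First, \Clique{} (does a given simple graph have $k$ pairwise adjacent vertices?) is $\wone$-hard for the parameter~$k$. Second, \SetC{} (do at most $k$ of the given sets cover a given universe?) is $\wtwo$-hard for the parameter~$k$. The main theorem needs only the first.

\section{Shift Bribery}\label{sec:sb}

A \emph{unit shift} swaps the preferred candidate~$p$ with the candidate directly ahead of it in one vote; we say that~$p$ \emph{passes} this candidate. A \emph{shift action} specifies a feasible number~$s_v$ of unit shifts for each voter~$v$. It \emph{affects} the voters with $s_v>0$, and it is \emph{successful} if it makes~$p$ a winner. Its price is $\sum_v\pi_v(s_v)$, where each price function~$\pi_v$ is integer-valued and nondecreasing, with $\pi_v(0)=0$. \SB{} asks for a successful shift action whose price is at most a given budget. If the parameter is the number of unit shifts or of affected voters, then a bound on this number is part of the input, as in~\cite{BCFNN}.

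\emph{Unit prices} are given by $\pi_v(s)=s$. Prices are \emph{all-or-nothing} if each~$\pi_v$ is constant on positive arguments, and \emph{convex} if each~$\pi_v$ has nondecreasing increments. They are \emph{sortable} if, for voters $v,w$ with the same vote, $\pi_v(s)>\pi_w(s)$ implies $\pi_v(s+1)>\pi_w(s+1)$. With \emph{arbitrary} prices, these are the five families studied in~\cite{BCFNN}. Unit prices are convex and sortable, and all-or-nothing prices are sortable. Hardness carries over along these inclusions.

\section{Parameterization by the Number of Voters}

\subsection{Copeland}\label{sec:copeland}

\begin{theorem}\label{thm:main}
For every rational $\alpha\in[0,1]$, Copeland$^\alpha$ \SB{} with unit prices is $\wone$-hard parameterized by the number of voters.
\end{theorem}

If a vote begins with $L\succ p$, then the candidates that~$p$ passes in it form a suffix of~$L$. This suggests an intermediate problem.

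\decprob{\SuC}{Disjoint sets $X$ of \emph{targets} and $D$ of \emph{dummies}, lists $L_1,\dots,L_r$ with entries from $X\cup D$, and an integer~$B$ with $0\le B\le\sum_j|L_j|$.}{Is there a \emph{cover} of total length at most~$B$, that is, a choice of one (possibly empty) suffix of each list such that every target occurs in a chosen suffix?}

We first turn a graph into lists, using the gadget of~\cite{BFNT}, and then turn lists into an election.

\begin{lemma}\label{lem:lists}
A \Clique{} instance $(G,k)$ can be transformed in polynomial time into an equivalent \SuC{} instance with $2k$ lists.
\end{lemma}

\begin{proof}
Let $V(G)=[N]$ and assume $1\le k\le N$. A \emph{choice} is a pair $(i,u)\in[k]\times[N]$, read as ``the $i$th vertex is~$u$.'' A \emph{conflict} is a set $\{(i,u),(j,w)\}$ of two choices with $i\neq j$ and $\{u,w\}\notin E(G)$; this includes the case $u=w$. Thus $G$ has a clique of size~$k$ if and only if there are choices $(1,u_1),\dots,(k,u_k)$ of which no two form a conflict.

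The targets are all choices and all conflicts. Put $\Delta=kN$. The \emph{block}~$A_{i,u}$ lists the conflicts that contain $(i,u)$, padded with new dummies to length exactly~$\Delta$. For each $i\in[k]$, form the concatenation
\[
L_i=(i,1)\;A_{i,1}\;\;(i,2)\;A_{i,2}\;\cdots\;(i,N)\;A_{i,N}.
\]
It has length $\ell=N(\Delta+1)$. No entry repeats, because a conflict contains at most one choice with first coordinate~$i$. Our lists are $L_1,\rev{L_1},\dots,L_k,\rev{L_k}$, and $B=k(\ell-\Delta)$.

A suffix of~$L_i$ and a suffix of~$\rev{L_i}$ cover~$L_i$ from its two ends. They leave a contiguous, possibly empty, part of~$L_i$, which we call \emph{gap~$i$}. A choice $(i,u)$ is uncovered if and only if it lies in gap~$i$. A conflict $\{(i,u),(j,w)\}$ is uncovered if and only if it lies in both gap~$i$ and gap~$j$.

``$\Rightarrow$'': Given conflict-free choices $(i,u_i)$, pick the suffixes so that gap~$i$ is $A_{i,u_i}$. Their total length is~$B$, and no gap contains a choice. A conflict in two gaps $i$ and~$j$ would be $\{(i,u_i),(j,u_j)\}$, which is not a conflict. So we have a cover.

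``$\Leftarrow$'': Given a cover of length at most~$B$, the $k$ gaps have total length at least $k\ell-B=k\Delta$. No gap contains a choice, so each lies within one block and has length at most~$\Delta$. Hence each gap~$i$ is an entire block $A_{i,u_i}$. No two of the choices $(i,u_i)$ form a conflict, since that conflict would be uncovered.
\end{proof}

\begin{lemma}\label{lem:copeland}
Given a \SuC{} instance, one can construct in polynomial time an election with $2r+3$ voters, including voters $v_1,\dots,v_r$, such that:
\begin{enumerate}
\item the vote of~$v_j$ begins with $L_j\succ p$;
\item under Copeland, a shift action with at most~$B$ unit shifts is successful if and only if $p$ passes every target in at least one of $v_1,\dots,v_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The candidates are the targets, the dummies, $p$, $d$, $z$, and two disjoint sets $F,F'$ of $B+1$ new \emph{fillers} each. For each $j\in[r]$ there is a voter
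\[
v_j\colon\ L_j\succ p\succ\seq{F}\succ\cdots
\]
and a voter~$v'_j$ with the reverse vote. The last three voters are
\begin{align*}
w_1\colon\ & d\succ z\succ\seq{X}\succ\seq{F}\succ p\succ\cdots,\\
w_2\colon\ & z\succ\seq{X}\succ\seq{F'}\succ p\succ\cdots,\\
w_3\colon\ & p\succ d\succ\cdots.
\end{align*}
The votes of $v_j$ and~$v_j'$ cancel, so these three determine all initial margins. By $w_1$ and~$w_3$, candidate~$d$ defeats everybody other than~$p$. Since~$p$ is first in~$w_3$, it loses only to those ahead of it in both $w_1$ and~$w_2$. These are~$z$ and the targets, and each of these margins is one.

Apply at most~$B$ unit shifts. In~$w_3$ candidate~$p$ cannot move, and in $w_1$, $w_2$, and each~$v'_j$ it can pass only fillers. In~$v_j$ it can pass only entries of~$L_j$. So~$p$ still loses to~$z$, and it defeats a target if and only if it passes that target in some~$v_j$. All other contests keep their outcomes.

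Now $d$ loses exactly once, namely to~$p$. Everybody else loses at least once: $p$ to~$z$, and the others to~$d$. Therefore $p$ is a winner if and only if it loses only to~$z$, that is, if and only if it defeats every target.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $(G,k)$, apply Lemmas~\ref{lem:lists} and~\ref{lem:copeland}, and use unit prices and budget~$B$. A successful shift action within the budget exists if and only if there is a cover of length at most~$B$, hence if and only if $G$ has a clique of size~$k$. The election has $4k+3$ voters. This number is odd, so the value of~$\alpha$ does not matter.
\end{proof}

\subsection{Borda and Maximin}\label{sec:bm}

For the other two rules, we replace the three final voters by two. The Borda construction uses the same score difference $B+1$ as~\cite{BCFNN,BFNT}.

\begin{lemma}\label{lem:bm}
Lemma~\ref{lem:copeland} holds with $2r+2$ voters for Maximin. It also holds with $2r+2$ voters for Borda, provided that the ``if'' direction is restricted to shift actions with exactly~$B$ unit shifts.
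\end{lemma}

\begin{proof}
\emph{Maximin.} Delete $z$ and~$w_3$ from the election of Lemma~\ref{lem:copeland}. Let~$E'$ be the result of at most~$B$ unit shifts. As before, $p$ never passes~$d$, and it passes targets only in $v_1,\dots,v_r$. Since~$d$ is first in~$w_1$, we have $N_{E'}(d,c)\ge r+1\ge N_{E'}(c,d)$ for all $c\neq d$, with equality for $c=p$. So the highest score is $r+1$, and $p$ wins if and only if $N_{E'}(p,c)\ge r+1$ for all $c\ne p$. If~$c$ is not a target, this holds already before the shifts, by $w_1$ or~$w_2$. If~$c$ is a target, the initial value is~$r$, so one pass is necessary and sufficient.

\emph{Borda.} Take the candidate set $X\cup D\cup F\cup\{p\}$ with $|F|=B+1$, the voters $v_j,v_j'$ as before, and the two votes
\[
\seq{X}\succ\seq{F}\succ p\succ\cdots
\qquad\text{and}\qquad
p\succ\rev{\seq{X}}\succ\rev{\seq{F}}\succ\cdots.
\]
The $a$th target from the end of~$\seq{X}$ is $a+|F|$ positions ahead of~$p$ in the first vote and $a$ positions behind in the second, so it leads~$p$ by $B+1$ points. The $a$th filler from the end of~$\seq{F}$ is $a$ positions ahead and $a+|X|$ positions behind, so it does not lead~$p$. Neither does any dummy. A unit shift moves one point from the passed candidate to~$p$. After at most~$B$ of them, a target that was never passed still leads~$p$, and targets can be passed only in $v_1,\dots,v_r$. After exactly~$B$ unit shifts that pass every target, nobody leads~$p$.
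\end{proof}

A cover of length at most~$B$ extends to one of length exactly~$B$, because $B\le\sum_j|L_j|$. So Lemmas~\ref{lem:lists} and~\ref{lem:bm} give the following result, proved for Borda in~\cite{BFNT} and noted for Maximin in~\cite{BCFNN}.

\begin{corollary}
Borda and Maximin \SB{} with unit prices are $\wone$-hard parameterized by the number of voters.
\end{corollary}

\section{Parameterizations by Solution Cost Measures}\label{sec:cost}

We now reprove Theorems~4 and~5 of~\cite{BCFNN}. As there, each edge or set is represented by a pair of votes. The saving is again in the way the scores are set.

\subsection{Unit Shifts}

\begin{theorem}\label{thm:shifts}
Copeland \SB{} is $\wone$-hard parameterized by the number of unit shifts, for each of the five price families.
\end{theorem}

\begin{proof}
Let $(G,k)$ be a \Clique{} instance with vertex set~$X$, where $N=|X|$ and $2\le k<N$. We allow $B=3\binom k2$ unit shifts. The candidates are $p$, $d$, the vertices, two sets $F,F'$ of $B+N$ fillers each, and a set~$Z$ of $N-k-1$ further candidates. Fix $f\in F'$. For each edge $\{x,y\}$ take the \emph{edge vote} $x\succ y\succ f\succ p\succ\seq{F}\succ\cdots$ and its reverse. Add $2k-3$ copies of each of the votes
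\begin{align*}
& d\succ\seq{X}\succ\seq{F}\succ p\succ\cdots,\\
& \seq{Z}\succ\seq{X}\succ\seq{F'}\succ p\succ d\succ\cdots,\\
& p\succ\seq{F}\succ\seq{Z}\succ d\succ\cdots.
\end{align*}
The number of voters is odd. Candidate~$d$ loses exactly to $Z\cup\{p\}$, so $N-k$ times. Each vertex loses to $Z\cup\{d\}$, each filler to~$X$, and each member of~$Z$ to~$F$, so all of these lose at least $N-k$ times. Shifting~$p$ preserves these facts. Initially~$p$ loses exactly to the vertices, each time by margin $2k-3$. Hence a shift action is successful if and only if there is a set~$Q$ of $k$ vertices each of which~$p$ passes at least $k-1$ times.

``$\Rightarrow$'': For a clique~$Q$ of size~$k$, shift~$p$ to the top in the $\binom k2$ edge votes of its edges. This is successful and uses $B$ unit shifts.

``$\Leftarrow$'': Consider a successful action with at most~$B$ unit shifts, and let~$Q$ be as above. The fillers ensure that~$p$ passes vertices only in edge votes. Suppose that it passes exactly one member of~$Q$ in $a$ of them and two members in $b$ of them. Then $a+2b\ge k(k-1)$. As~$p$ must pass~$f$ first,
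\[
2a+3b\le B=\tfrac32k(k-1)\le\tfrac32a+3b.
\]
So $a=0$ and $b\ge\binom k2$, which makes~$Q$ a clique.

For unit prices, take budget~$B$. For all-or-nothing prices, take budget $\binom k2$, charge~$1$ for each edge vote, and charge more than the budget for any other shift. Then the action in ``$\Rightarrow$'' is affordable, and every affordable action uses at most~$B$ unit shifts. The other three families contain the unit prices.
\end{proof}

\subsection{Number of Affected Voters and Budget}

\begin{theorem}\label{thm:affected}
Borda, Maximin, and Copeland \SB{} are $\wtwo$-hard parameterized by the number of affected voters, for each of the five price families.
\end{theorem}

\begin{proof}
Take a \SetC{} instance with universe~$X$ of size $q\ge1$, sets $S_1,\dots,S_r$, and $1\le k\le r$. Let~$L_j$ be $\seq{S_j}$ followed by dummies up to length $\ell=(k+1)q$, and put $B=k\ell$. Build the election of Lemma~\ref{lem:copeland} or Lemma~\ref{lem:bm}, and allow $k$ affected voters.

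``$\Rightarrow$'': Take exactly $k$ sets that cover~$X$, and shift~$p$ to the top in the corresponding votes~$v_j$. This uses exactly~$B$ unit shifts and passes every target, so it is successful.

``$\Leftarrow$'': A successful action with at most~$B$ unit shifts passes every target in some~$v_j$. Reaching a target in~$v_j$ takes more than $\ell-q=B/(k+1)$ unit shifts. So this happens for at most $k$ indices~$j$, and the corresponding sets cover~$X$.

For unit prices, take budget~$B$. For all-or-nothing prices, take budget~$k$, charge~$1$ for each~$v_j$, and charge $k+1$ for any other shift. Again the action in ``$\Rightarrow$'' is affordable, and every affordable action uses at most~$B$ unit shifts.
\end{proof}

The budget depends only on~$k$ in the all-or-nothing instances of Theorem~\ref{thm:affected} and in the unit-price instances of Theorem~\ref{thm:shifts}. This gives the following.

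\begin{corollary}
Parameterized by the budget, Borda, Maximin, and Copeland \SB{} are $\wtwo$-hard for all-or-nothing, sortable, and arbitrary prices. Copeland \SB{} is $\wone$-hard for unit and convex prices.
\end{corollary}

\section{Conclusion}\label{sec:concl}

The hardness of Copeland \SB{} with few voters and unit prices rests on two observations. Two opposite lists can be forced to leave out exactly one block, and a rival with a single defeat forces~$p$ to pass every target. Only the second observation depends on the voting rule, so proving hardness for a further rule requires only an analogue of Lemma~\ref{lem:copeland}. Our argument does not determine the exact complexity of \SuC{} parameterized by the number of lists. Any stronger hardness result for it would carry over to all three rules.

\end{document}
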